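# Sampled Centralized Critics and the Cost of Bayesian Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Bayesians with a common prior can agree to within $\varepsilon$, with probability $1-\delta$, after $R=O(1/(\delta\varepsilon^2))$ messages. Aaronson (2005) showed that agents who can only sample from the prior can imitate such a conversation with $\exp(O(R^3\log(1/\varepsilon)))$ subroutine calls. He asked whether $c^R$ calls, or polynomially many, would suffice.

We answer this question with an observation from multi-agent reinforcement learning: a sampled centralized critic can replace a decentralized critic at the price of variance alone. The observation yields an agreement protocol that can be simulated *exactly* with $(R+1)^{2R}$ expected calls. We then show that simulating Aaronson's protocol takes $(1/\varepsilon)^{\Omega(R)}$ calls, so neither of the proposed bounds is attainable for it. The same argument shows that our simulation has the optimal exponent up to a constant factor. Finally, every protocol whose communication is independent of the input length needs $2^{\Omega(\min\{1/\varepsilon,\,1/\delta\})}$ calls to reach agreement.

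## 1 Introduction

Bayesians who share a prior and repeatedly announce their expectations eventually agree [2, 6]. Aaronson [1] proved that approximate agreement takes only $R=O(1/(\delta\varepsilon^2))$ messages, however much the agents know. Computing those messages is a separate difficulty. To interpret Bob, Alice must work out what he would have said on other inputs, which depends on what he thinks she would have said, and so on.

Aaronson therefore also studied agents who can only evaluate the quantity under discussion and sample from conditional priors. He simulated a smoothed version of the conversation with $\exp(O(R^3\log(1/\varepsilon)))$ calls to these subroutines, which is exponential in $1/\varepsilon^6$. Among his open problems, he asked whether this can be reduced to $c^{1/(\delta\varepsilon^2)}$, or to a polynomial in $1/\delta$ and $1/\varepsilon$, or whether a lower bound excludes such reductions. We know of no later improvement in this model.

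Our starting point is the analysis of actor-critic methods by Lyu, Xiao, Daley and Amato [10]. They observe that a decentralized critic is the conditional expectation of a centralized one. An actor therefore receives the same expected update from either, and the centralized critic adds only variance. A Bayesian's announcement is a decentralized critic, and we apply the same substitution to it.

First, we let the speaker announce the average of $K$ coin flips, each biased by the centralized critic at a posterior sample. A Bayesian who knew her expectation exactly would produce the same distribution. There is then no estimation error to propagate through the nested reasoning, and $R$ rounds cost at most $(K+1)^{2R}$ expected calls.

Second, we show that the added variance does little harm. With $K=R=\lceil 2/(\delta\varepsilon^2)\rceil$ the agents agree. For fixed $\delta$, the exponent of the cost falls from $\varepsilon^{-6}\log(1/\varepsilon)$ to $\varepsilon^{-2}\log(1/\varepsilon)$.

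Finally, we prove two lower bounds. The first answers Aaronson's question negatively for his protocol and matches our upper bound for ours. The second shows that no redesign of the protocol gives polynomial cost.

## 2 Related Work

The model, the question and the use of mean-square error as a potential are Aaronson's [1]. Nayebi [11] extends his sampling trees to many agents and tasks, with exponential cost. Collina et al. [3] obtain efficient protocols by replacing Bayesian rationality with calibration over many instances. Our lower bounds concern true posterior expectations, so the results do not conflict. Frongillo et al. [5] study when agreement implies accuracy. Hązła et al. [8] prove hardness of Bayesian reasoning on large networks, whereas our bounds are unconditional query bounds for two agents.

Our sampler combines known ingredients. Sampling a posterior by simulating data until it matches the observation goes back to Rubin [13]. Stuhlmüller and Goodman [15] nest such conditioning to model agents who reason about one another. Producing an exact law from coins of unknown bias is the subject of Bernoulli factories [9], which Dughmi et al. [4] used to remove sampling error in mechanism design. Rainforth et al. [12] analyze the errors of nested plug-in estimates.

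Our hard instance has a chain of inferences like those in [6] and in the electronic mail game [14]. We hide the chain among uninformative edges. Giving random names to the vertices of a locally tree-like graph is a standard device in query lower bounds [7].

## 3 Background

### 3.1 Scenarios and Agreement

A *scenario* consists of

- disjoint sets $X,Y\subseteq\{0,1\}^n$ of inputs for Alice and Bob,
- a prior $\mu$ on $X\times Y$ with positive marginals,
- a function $f$ from the support of $\mu$ to $[0,1]$.

A pair $(x,y)\sim\mu$ is drawn. The agents converse using private randomness and produce a transcript $M$. In the language of [10], $f$ is the *centralized critic*, and the *decentralized critics* are
$$V_A=\mathbb E[f\mid x,M],\qquad V_B=\mathbb E[f\mid y,M].$$
The agents *$(\varepsilon,\delta)$-agree* if $\Pr(|V_A-V_B|>\varepsilon)\le\delta$.

**Notation.** Throughout, $\varepsilon,\delta\in(0,1)$ and $M_t=(m_1,\dots,m_t)$. We write $z$ for an input of either agent and $z'$ for the other agent's input. Distances between laws are in total variation.

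### 3.2 Announcement Protocols

A *channel* $\Gamma$ assigns to each $e\in[0,1]$ a law $\Gamma(\cdot\mid e)$ on a fixed finite set of real numbers. In its *announcement protocol*, Alice speaks in odd rounds and Bob in even rounds. A speaker with input $z$ sends
$$m_t\sim\Gamma(\cdot\mid e_t),\qquad e_t=\mathbb E[f\mid z,M_{t-1}].$$

The channel is *$(r,\beta)$-accurate* if, for every $e$, its output differs from $e$ by more than $r$ with probability at most $\beta$. Aaronson's smoothed protocol rounds $e$ and adds triangular noise whose width is a small fraction of $\varepsilon$. It is $(\varepsilon,0)$-accurate. Our *binomial protocol* sends $\mathrm{Binomial}(K,e)/K$.

### 3.3 Bounded Agents

A *bounded agent* sees its own input and the messages. Its only other access to the scenario is through two subroutines:

- $\mathrm{Sample}(z)$ returns $z'\sim\mu(\cdot\mid z)$, for any $z\in X\cup Y$.
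- $\mathrm{Value}(x,y)$ returns $f(x,y)$.

Invalid arguments return $\bot$. Cost is the number of calls. Bounded agents *simulate* a protocol *with error $\zeta$* if they use its message alphabet and, in every scenario, their law of $(x,y,M)$ is within $\zeta$ of the protocol's.

**Proposition 1.** *If a protocol achieves $(\varepsilon,\delta)$-agreement, then a simulation of it with error $\zeta$ achieves $(2\varepsilon,\ \delta+9\zeta/\varepsilon)$-agreement.*

Table 1 summarizes the results. Full proofs are in Appendix A.

| Task | Upper bound | Lower bound |
|---|---|---|
| Simulate the smoothed protocol | $\exp(O(R^3\log\frac1\varepsilon))$ [1] | $(1/\varepsilon)^{\Omega(R)}$ (Theorem 3) |
| Simulate the binomial protocol, $K=R$ | $R^{O(R)}$ (Theorem 1) | $R^{\Omega(R)}$ (Theorem 3) |
| Agree, with communication independent of $n$ | $R^{O(R)}$ (Theorem 2) | $2^{\Omega(\min\{1/\varepsilon,1/\delta\})}$ (Theorem 4) |

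*Table 1: Subroutine calls, for $R=\Theta(1/(\delta\varepsilon^2))$ and small constant simulation error.*

## 4 Bias Analysis

In this section we show that sampling the centralized critic reproduces the binomial protocol exactly.

### 4.1 Equivalence in Distribution

The agents use two mutually recursive procedures. Every invocation uses fresh randomness.

**Speak$(z,M_t)$.** Do the following $K$ times: obtain $z'$ from Draw$(z,M_t)$, and flip a coin whose probability of heads is $f$ at the pair formed by $z$ and $z'$. Return the fraction of heads.

**Draw$(z,M_t)$.**

1. If $t=0$, return $\mathrm{Sample}(z)$.
2. If the owner of $z$ sent $m_t$, return Draw$(z,M_{t-1})$.
3. Otherwise, repeatedly obtain $z'$ from Draw$(z,M_{t-1})$ and run Speak$(z',M_{t-1})$. Return the first $z'$ for which the result equals $m_t$.

**Lemma 1.** *If $(z,M_t)$ has positive probability in the binomial protocol, then Draw$(z,M_t)$ halts almost surely and returns a sample from the posterior of $z'$ given $(z,M_t)$.*

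**Lemma 2.** *For either agent, the expected cost of Draw$(z,M_t)$, averaged over the protocol's law of $(z,M_t)$, is at most $2(K+1)^{2t}-1$.*

**Theorem 1.** *Agents who send Speak$(z,M_{t-1})$ in round $t$ simulate $R$ rounds of the binomial protocol with error zero. Their total expected cost is at most $(K+1)^{2R}$.*

*Proof sketch:* Each coin has bias equal to the decentralized critic, so Speak has the correct law. The rejection step then implements Bayes' rule. An unlikely message needs many trials, but the expected reciprocal of a message's probability is at most the alphabet size $K+1$.

By Markov's inequality, cutting each agent off after $(K+1)^{2R}/\zeta$ calls gives a worst-case bound with error $\zeta$.

### 4.2 Two Rounds as an Intuitive Example

Let $K=1$ and suppose Alice has announced heads. Bob must reweight each candidate $x'$ by the number $\mathbb E[f\mid x']$. He could estimate these numbers, but the errors would enter every later likelihood ratio. Controlling them is what makes the sampling trees of [1] so wide.

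Instead, Bob draws $x'$ given $y$, draws a single $y'$ given $x'$, and keeps $x'$ with probability $f(x',y')$. This value may be a very poor estimate of $\mathbb E[f\mid x']$. The overall probability of keeping $x'$ is nevertheless exactly right.

## 5 Variance Analysis

Sampling adds variance at most $1/(4K)$ to each announcement. It enters the disagreement additively.

**Theorem 2.** *Stop the binomial protocol after a round $T$ that Alice chooses uniformly from $\{1,\dots,R\}$, independently of the inputs, and announces in advance. Then*
$$\mathbb E(V_A-V_B)^2\le\frac1{2R}+\frac1K .$$
*In particular, for $K=R=\lceil 2/(\delta\varepsilon^2)\rceil$, bounded agents $(\varepsilon,\delta)$-agree using $O(R\log R)$ bits and at most $(R+1)^{2R}$ expected calls.*

*Proof sketch:* The listener could adopt the announcement as his estimate. His mean-square error would then be the speaker's plus the sampling variance. His actual error is smaller than this by exactly his mean-square distance from the announcement. These identities telescope over the rounds.

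Proposition 1, applied with $\zeta=\delta\varepsilon/9$ after halving $\varepsilon$ and $\delta$, gives agreement with $R^{O(R)}$ calls in the worst case.

## 6 Lower Bound Analysis

### 6.1 The Ring Game

Fix an even $N$ and a rational $\theta\in(0,1/2)$. Alice has an even *type* $u\in\mathbb Z_N$ and Bob has an odd type $v$. The centralized critic is a bit $b$. The triple $(u,v,b)$ is drawn in one of two ways.

- **Jump**, with probability $1-\theta$. The types are independent and uniform, and $b$ is a fair bit.
- **Link**, with probability $\theta$. For a uniform $k\in\{0,\dots,N-1\}$, set $\{u,v\}=\{k,k+1\}$ and $b=k\bmod 2$. The one exception is the link $\{-1,0\}$, on which $b$ is a fair bit.

The *level* $|u|$ of a type is its cyclic distance from $0$.

Suppose a transcript reweights each type $v$ of the other agent by $w(v)\ge0$, and let $\bar w$ be the average of these weights. The decentralized critic of a type $u$, of either parity, is then $\frac12+g(u)$, where
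$$
|g(u)|=\frac{\theta}{4Z(u)}\times
\begin{cases}
|w(u+1)-w(u-1)|,&u\notin\{-1,0\},\\
w(1),&u=0,\\
w(-2),&u=-1,
\end{cases}
\tag{1}
$$
$$Z(u)=(1-\theta)\bar w+\tfrac\theta2\big(w(u+1)+w(u-1)\big).$$

At first, only types $0$ and $-1$ have critics different from $\frac12$. Ruling out one type unbalances its neighbor, so disagreement travels around the ring. An agent who must discover its type by sampling cannot follow this process.

To make that precise, define a *tree agent*. It starts with one node, which carries its hidden type. A call on any existing node creates a child and a bit, drawn from the law of the other type and $b$ given that node's type. Only the bit is shown. Fix an integer $D$ with $2\le D\le N/8$. A type is *far* if its level is at least $D$, and *near* otherwise.

**Lemma 3.** *For each parity there is an oracle $*$, which does not depend on the agent's type, with the following property. For every far type, the view of a tree agent making at most $q$ calls is within*
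$$\tau=q(2\theta)^{D-1}$$
*of its view under $*$.*

The next lemma transfers results about tree agents to bounded agents, who can read their inputs.

**Lemma 4.** *Fix $N,\theta,q,\Lambda$ and $\eta>0$. For some $n$ there is a random scenario, whose inputs carry types, such that:*

*(a) In every realization, every announcement protocol has the same law of types and transcript as in the Ring Game.*

*Moreover, take any bounded agents with at most $q$ calls each and at most $\Lambda$ possible transcripts. There are tree agents with at most $q$ calls each such that, on average over the scenario:*

*(b) the two laws of types and transcript are within $\eta$;*

*(c) each decentralized critic is within $\eta$, in mean absolute value, of the Ring Game critic at the same type and transcript.*

*Proof sketch:* A far type affects the observations only through a run of $D-1$ consecutive links, and links look like jumps. For Lemma 4, we unfold the Ring Game into a graph of large degree and girth and name its vertices at random.

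### 6.2 Announcement Protocols

**Theorem 3.** *Let $R\ge100$, and let a channel be $(r,\beta)$-accurate with $0<r\le1/100$ and $\beta\le1/(100R)$. Suppose that, for every $n$, its first $R$ rounds can be simulated with error at most $1/2$ and at most $q$ calls per agent. Then*
$$q\ \ge\ \frac1{10}\Big(\frac1{50r}\Big)^{\lfloor R/20\rfloor-1}.$$

*Proof sketch:* Among Bayesians, the time of the first announcement far from $\frac12$ reveals the smaller of the two levels. Among bounded agents with far types, the transcript is almost independent of the levels.

For the smoothed protocol with $\varepsilon\le1/100$, take $r=\varepsilon$. The bound is $(1/\varepsilon)^{\Omega(R)}$, which excludes $c^R$ for every constant $c$.

For the binomial protocol with $K=R$, Hoeffding's inequality allows $r=R^{-1/4}$ and $\beta=2e^{-2\sqrt R}$. For large $R$ the bound is $R^{\Omega(R)}$, which matches Theorem 1.

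### 6.3 Arbitrary Protocols

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds whenever $k=\min\{1/\varepsilon,1/\delta\}\ge1/c$. Suppose that, for every $n$, some bounded agents $(\varepsilon,\delta)$-agree in all scenarios, using at most $\ell$ bits and at most $q$ calls each. If $\ell$ and $q$ do not depend on $n$, then*
$$q\ \ge\ \big(2\max\{1,\delta/\varepsilon\}\big)^{ck}.$$

*Proof sketch:* A typical transcript gives all far types nearly equal weight. Follow the weights from the far types towards $0$. Either they change noticeably somewhere, which unbalances a type of substantial weight, or type $0$ keeps substantial weight. In both cases some type disagrees with most of its possible partners.

The bound holds for arbitrarily large $\ell$, and the agents are not required to compute their critics. With $\delta=\varepsilon$ it is $2^{\Omega(1/\varepsilon)}$.

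## 7 Discussion

### 7.1 The Trade-off

Precise announcements make agreement quick and simulation expensive. Theorem 2 needs precision polynomial in $\varepsilon$ and $\delta$. Theorems 1 and 3 show that each round of the binomial protocol then multiplies the cost by a polynomial in the inverse precision. When $\delta\ge\varepsilon^{O(1)}$, the best $(\varepsilon,1/(100R))$-accurate announcement protocol therefore costs $\exp(\Theta(R\log(1/\varepsilon)))$ to simulate. The upper bound here follows from Theorem 1 with $K=R^2$.

### 7.2 Limitations

The lower bounds concern the subroutine model of [1], and structured priors may be much easier. Theorem 3, like the simulation theorem of [1], concerns a prescribed number of rounds. Theorem 4 concerns agreement by any means, and it leaves a gap below $R^{O(R)}$. In particular, we do not decide whether a protocol of a different kind could achieve $c^R$. We also do not address Aaronson's separate question about the number of bits needed.

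## 8 Conclusion

We have studied the cost of Bayesian agreement for agents who can only sample. There are three main findings:

1. A sampled centralized critic can replace the decentralized one exactly, which gives agreement with $R^{O(R)}$ calls.
2. The smoothed protocol cannot be simulated with $c^R$ calls.
3. No protocol with communication independent of the input length has cost polynomial in $1/\varepsilon$ and $1/\delta$.

## References

[1] S. Aaronson. The complexity of agreement. *STOC*, 2005. arXiv:cs/0406061.

[2] R. Aumann. Agreeing to disagree. *Annals of Statistics*, 1976.

[3] N. Collina, S. Goel, V. Gupta, A. Roth. Tractable agreement protocols. *STOC*, 2025.

[4] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[5] R. Frongillo, E. Neyman, B. Waggoner. Agreement implies accuracy for substitutable signals. *EC*, 2023.

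[6] J. Geanakoplos, H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 1982.

[7] O. Goldreich, D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.

[8] J. Hązła, A. Jadbabaie, E. Mossel, M. A. Rahimian. Reasoning in Bayesian opinion exchange networks is PSPACE-hard. *COLT*, 2019.

[9] M. Keane, G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

[10] X. Lyu, Y. Xiao, B. Daley, C. Amato. Contrasting centralized and decentralized critics in multi-agent reinforcement learning. *AAMAS*, 2021.

[11] A. Nayebi. Intrinsic barriers and practical pathways for human-AI alignment: an agreement-based complexity analysis. arXiv, 2025.

[12] T. Rainforth, R. Cornish, H. Yang, A. Warrington, F. Wood. On nesting Monte Carlo estimators. *ICML*, 2018.

[13] D. Rubin. Bayesianly justifiable and relevant frequency calculations for the applied statistician. *Annals of Statistics*, 1984.

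[14] A. Rubinstein. The electronic mail game. *American Economic Review*, 1989.

[15] A. Stuhlmüller, N. Goodman. Reasoning about reasoning by nested conditioning. *Cognitive Systems Research*, 2014.

## A Proofs

We use the rectangle property of private-coin protocols:
$$\Pr(M\mid x,y)=p_M(x)\,p'_M(y). \tag{2}$$
Here $p_M(x)$ is the probability that Alice produces her messages in $M$ when she is fed Bob's, and $p'_M(y)$ is defined symmetrically.

### A.1 Proposition 1: Stability of Agreement

Let $P$ and $P'$ be the laws of the protocol and of its simulation. Let $V$ and $V'$ be one agent's critics under them, extended by $\frac12$ where undefined. The sign $s$ of $V'-V$ is a function of that agent's input and the transcript. Hence
$$\mathbb E_{P'}|V'-V|=\mathbb E_{P'}[s(f-V)]-\mathbb E_P[s(f-V)]\le2\zeta,$$
because the second expectation is zero and $|s(f-V)|\le1$.

So $P'(|V'-V|>\varepsilon/2)\le4\zeta/\varepsilon$ for each agent. Also $P'(|V_A-V_B|>\varepsilon)\le\delta+\zeta$. The triangle inequality and a union bound finish the proof. ∎

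### A.2 Lemma 1: Exact Posterior Sampling

Let $\nu_t(\cdot\mid z)$ be the posterior given $(z,M_t)$. We use induction on $t$, for both agents together. The case $t=0$ is the definition of Sample.

If the owner of $z$ sent $m_t$, then $\nu_t=\nu_{t-1}$ by (2).

Otherwise, each proposal $z'$ has law $\nu_{t-1}(\cdot\mid z)$, so $(z',M_{t-1})$ has positive probability. By induction, the $K$ coins in Speak$(z',M_{t-1})$ are independent with bias $e(z')=\mathbb E[f\mid z',M_{t-1}]$. A trial therefore proposes and accepts $z'$ with probability
$$\nu_{t-1}(z'\mid z)\,\Gamma(m_t\mid e(z')).$$
These numbers sum to $\Pr(m_t\mid z,M_{t-1})>0$, so the loop halts almost surely. By Bayes' rule its output has law $\nu_t(\cdot\mid z)$. ∎

### A.3 Lemma 2 and Theorem 1: Expected Cost

Let $c(z,M_t)$ be the expected cost of Draw$(z,M_t)$. Let $C_t$ be the larger of the two agents' values of $\mathbb E\,c(z,M_t)$. Then $C_0=1$, and the value for the speaker of round $t$ is at most $C_{t-1}$.

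For the listener, the trials are independent and identically distributed. Wald's identity gives
$$c(z,M_t)=\frac{c(z,M_{t-1})+K\big(1+\mathbb E[c(z',M_{t-1})\mid z,M_{t-1}]\big)}{\Pr(m_t\mid z,M_{t-1})}.$$

The numerator does not depend on $m_t$. Averaging over $m_t$ therefore multiplies it by the number of possible messages, which is at most $K+1$. By the tower rule, the numerator has mean at most $C_{t-1}+K(1+C_{t-1})$. Thus
$$C_t+1\le(K+1)^2C_{t-1}+K(K+1)+1\le(K+1)^2(C_{t-1}+1),$$
which proves Lemma 2.

By Lemma 1, each message sent has the protocol's conditional law, so the simulation is exact. Its expected cost is at most
$$\sum_{t=1}^RK(C_{t-1}+1)\le2K\,\frac{(K+1)^{2R}-1}{K(K+2)}\le(K+1)^{2R}.\qquad∎$$

### A.4 Theorem 2: Agreement

A speaker learns nothing from her own message. The two critics after round $t$ are therefore $e_t$ and $e_{t+1}$. Put
$$L_t=\mathbb E(f-e_t)^2\in[0,\tfrac14],\qquad \sigma_t^2=\mathbb E(m_t-e_t)^2\le\tfrac1{4K}.$$

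Since $\mathbb E[m_t\mid x,y,M_{t-1}]=e_t$, we have
$$\mathbb E(f-m_t)^2=L_t+\sigma_t^2 .$$
Since the listener knows both $m_t$ and $e_{t+1}$, we also have
$$\mathbb E(f-m_t)^2=L_{t+1}+\mathbb E(e_{t+1}-m_t)^2 .$$
Consequently,
$$\mathbb E(e_{t+1}-e_t)^2\le2\,\mathbb E(e_{t+1}-m_t)^2+2\sigma_t^2\le2(L_t-L_{t+1})+\frac1K .$$

Averaging over $t\le R$ proves the stated inequality. For the stated $K$ and $R$ its right side is at most $\delta\varepsilon^2$. Markov's inequality gives agreement, and Theorem 1 gives the cost. ∎

### A.5 Lemma 3: Far Types Are Indistinguishable

Under $*$, each node has a parity and is either *blank* or *open*. Open nodes have types. The root is blank.

- A call on an open node is answered as in the Ring Game, and its child is open.
- A call on a blank node returns a fair bit. Independently of that bit, the child is open with type $v$ with probability $2(1-\theta)/N$, for each near $v$ of the opposite parity. Otherwise the child is blank.

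Now mark each edge between blank nodes independently. It is marked *link* with probability
$$\frac{\theta}{\theta+(1-\theta)\phi}\le2\theta,$$
and *jump* otherwise. Here $\phi\ge3/4$ is the fraction of far types of the child's parity. The marks do not affect the view.

Given a far type $u$, assign types to the blank nodes as they are created. The root gets $u$. A child across a jump gets a uniform far type of its parity. A child across a link gets the neighbor of its parent's type whose link carries the returned bit.

Every type outside $\{-1,0\}$ has one link carrying $0$ and one carrying $1$. The construction therefore reproduces the true oracle until some blank node receives type $-1$ or $0$.

Such a node has level at most $1$. The root and all blank children across jumps have level at least $D$, and a link changes the level by one. So the last $D-1$ edges leading to that node are all marked link. Conditional on the whole unmarked run under $*$, each of the at most $q$ non-root nodes has this property with probability at most $(2\theta)^{D-1}$. A union bound completes the proof. ∎

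### A.6 Lemma 4: From Types to Inputs

**Construction.** Form a bipartite multigraph on $\mathbb Z_N$ whose edges carry bits. The number of edges of class $(u,v,b)$ is proportional to the probability of that triple and is at least $d$, for a large $d$ chosen below.

Take a finite covering graph $H$ of girth greater than $q+2$. One can be obtained by repeating the following step. Give each vertex one binary coordinate per edge, and let crossing an edge flip its coordinate. A cycle in this cover projects to a closed non-backtracking walk that uses every edge an even number of times, so the girth at least doubles.

Give the vertices of $H$ distinct random $n$-bit names. Let $\mu$ be uniform on the edges, and let $f$ be the bit on an edge. At every vertex, the neighbor's type and the bit have exactly the Ring Game's conditional law. By induction on the rounds, every critic in an announcement protocol depends only on the type and the transcript. This proves (a).

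**Tree agents.** Convert a bounded agent into a tree agent by inventing an independent uniform name for each node. Sample on the name of a node creates a child. Value on a parent and child, in the correct order, returns their bit. Every other call returns $\bot$.

Consider two non-communicating algorithms that make at most $q$ calls each and then accept or reject. Let $a(z)$ and $a'(z)$ be their acceptance probabilities from vertex $z$, given the naming. Let $\bar a(u)$ and $\bar a'(u)$ be those of their tree versions. For distinct vertices $z,z'$ of types $u,u'$, we claim that
$$\big|\mathbb E[a(z)a'(z')]-\bar a(u)\bar a'(u')\big|\le\eta_0:=\frac{2q(2q+2)}d+\frac{2(h+6q+2)^2}{2^n}, \tag{3}$$
where $h$ is the number of vertices of $H$.

To see this, run the two tree versions independently. Place their roots at $z$ and $z'$, and place each child at a uniform neighbor of its parent's position. Give the unvisited vertices independent names. These runs can be coupled with the real ones until one of the following happens:

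- two nodes occupy the same vertex;
- two names coincide;
- a run submits a name that it has not been shown.

Until then, the girth ensures that two nodes of one run are adjacent in $H$ only if they are adjacent in its tree, so Value is answered correctly. The first event has probability at most $2q(2q+2)/d$. There are at most $h+2q+2$ names and $4q$ submitted strings, and each string is independent of the names its run has not yet seen. The second term of $\eta_0$ therefore covers the other two events and the conditioning on distinct names. This proves (3).

**Transcripts.** Apply (3) to $p_M$ and $p'_M$ from (2), at the two ends of an edge. Summing over $M$ bounds the distance in (b) by $\Lambda\eta_0$.

**Critics.** Fix a vertex $x$ and a transcript $M$. Alice's critic is $V=F/G$, where
$$F=\mathbb E_{y\mid x}[f\,p'_M(y)],\qquad G=\mathbb E_{y\mid x}[p'_M(y)].$$
Let $\bar F,\bar G,\bar V$ be the corresponding Ring Game quantities, with $\bar V=\frac12$ if $\bar G=0$.

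Both $F$ and $G$ are uniform averages over at least $d$ distinct neighbors. Expand the squares and apply (3), also with one algorithm that always accepts. This gives
$$\mathbb E(F-\bar F)^2,\ \mathbb E(G-\bar G)^2\le3\eta_0+1/d .$$
Furthermore, $\Pr(M\mid x)\le G$, and
$$G\,|V-\bar V|=|F-\bar VG|\le|F-\bar F|+|G-\bar G| .$$
Hence $\mathbb E|V-\bar V|\le2\Lambda\sqrt{3\eta_0+1/d}$, and the same holds for Bob. Choosing $d$ large and then $n$ large proves (b) and (c). ∎

### A.7 Theorem 3: Announcement Protocols

Take $N=2R$, $D=\lfloor R/20\rfloor$ and a rational $\theta\in[20r,25r]$. Call $m_t$ an *alarm* if $|m_t-\frac12|>r$. Let $J=\min\{|u|,|v|\}$, so $J\le R-1$. A run *passes* if its first alarm occurs in round $J+1$.

**Bayesians usually pass.** Let $P_0$ be the law of $R$ independent messages from $\Gamma(\cdot\mid\frac12)$. On its support, define
$$w_t(u)=\prod_s\frac{\Gamma(m_s\mid e_s(u))}{\Gamma(m_s\mid\frac12)} .$$
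The product is over the rounds $s\le t$ in which the owner of type $u$ speaks. The number $e_s(u)$ is the critic of type $u$ under the weights $w_{s-1}$. Each $w_t(u)$ is a nonnegative $P_0$-supermartingale in $t$.

We first show by induction on the rounds that $e_s(u)=\frac12$ whenever the owner of $u$ speaks in a round $s\le|u|$. It follows that $w_t(u)=1$ for $t\le|u|$. Parity forces $s\le|u|-1$, so $|u|\ge2$. Both neighbors of $u$ still have weight $1$ by induction, and (1) gives the claim. In particular, the types of levels $R-1$ and $R$ keep all denominators positive through round $R$.

Call $M_t$ *calm* if it contains no alarm and $w_s(u)\le\frac12$ whenever $|u|<s\le t$. Suppose $M_t$ is calm and $|u|=t\le R-1$. All weights are at most $1$, so $Z(u)\le1$. A neighbor of level $t+1$ has weight $1$, and a neighbor of level $t-1$ has weight at most $\frac12$. Each case of (1) then gives
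$$|e_{t+1}(u)-\tfrac12|\ge\theta/8>2r. \tag{4}$$

Let $B_t$ be the event that $M_t$ is calm and $m_{t+1}$ is not an alarm. For $|u|=t\le R-1$, accuracy and (4) imply
$$\mathbb E_{P_0}[w_{t+1}(u)\mathbf 1_{B_t}]\le\beta .$$
By the maximal inequality for nonnegative supermartingales,
$$P_0\Big(B_t\ \text{ and }\ \max_{t<s\le R}w_s(u)>\tfrac12\Big)\le2\beta .$$
The first failure of calmness is either an alarm or one of these at most $2R$ events. Therefore $P_0(M_R\text{ is not calm})\le5R\beta$.

Given the true types, the first $J$ messages have the same law as under $P_0$. Round $J+1$ belongs to the type of level $J$. If $M_J$ is calm, then by (4) that round is an alarm with probability at least $1-\beta$. So Bayesians pass with probability at least $1-6R\beta\ge0.94$.

**Bounded agents usually fail.** Suppose $\tau=q(2\theta)^{D-1}\le0.1$, and consider tree agents. Each type has probability $1/R$ for its owner. Hence
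$$\Pr(J<D)\le\frac{2D-1}R\le0.1,\qquad \Pr(J=j)\le\frac2R\le0.02\quad\text{for every }j.$$

When $J\ge D$, apply Lemma 3 to each agent in turn, treating the other agent as part of the algorithm. The transcript is then within $2\tau$ of a law that does not depend on the types. So tree agents pass with probability at most $0.1+0.02+0.2=0.32$.

By Lemma 4(a) and (b) with $\eta=0.01$, there is a scenario in which the bounded agents pass with probability at most $0.33$ and Bayesians pass with probability at least $0.94$. This contradicts error at most $1/2$. Hence $q(2\theta)^{D-1}>0.1$, and $2\theta\le50r$ gives the theorem. ∎

### A.8 Theorem 4: Arbitrary Protocols

Take $N=8D$. We first show that any tree agents with $\tau\le10^{-6}D^{-2}$ satisfy
$$\Pr\Big(|V_A-V_B|>\frac{\theta}{300D}\Big)\ge\frac1{128D}. \tag{5}$$

**Typical weights.** Let $P_*(M)=p_M(*)\,p'_M(*)$ be the law of the transcript when both agents use $*$. On its support, set $w(u)=p_M(u)/p_M(*)$ for even $u$ and $w(u)=p'_M(u)/p'_M(*)$ for odd $u$. By (2),
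$$\Pr(M\mid u,v)=P_*(M)\,w(u)\,w(v).$$

The number $P_*(M)w(u)$ is the probability of $M$ when one agent has type $u$ and the other uses $*$. Hence $\mathbb E_*w(u)\le1$ for every $u$. By Lemma 3, $\mathbb E_*|w(u)-1|\le2\tau$ for far $u$.

Put $\gamma=1/(2000D)$. Call $M$ *typical* if the average weight of each parity is at most $10$ and every far type has weight within $\gamma$ of $1$. Markov's inequality gives
$$P_*(M\text{ is typical})\ge1-0.2-8D\cdot2\tau/\gamma\ge\tfrac12 .$$
Fix a typical $M$.

**An unbalanced type.** Let $u$ be the largest element of $\{1,\dots,D\}$ with
$$\Delta:=|w(u+1)-w(u-1)|>\frac1{4D},$$
and let $u=0$ if there is none.

From either $u$ or $u+1$, at most $D$ steps of length two lead to one of the far types $D$ and $D+1$. By maximality of $u$, each step changes the weight by at most $1/(4D)$. Hence $w(u),w(u+1)\in[\frac12,\frac32]$.

If $u\ge1$, then $Z(u)\le10+\frac14(3+\Delta)\le11+\Delta$. By (1),
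$$|g(u)|\ge\frac\theta4\cdot\frac{\Delta}{11+\Delta}\ge\frac{\theta}{180D}.$$

If $u=0$, then $w(-1)\le40D$, because there are $4D$ odd types. So $Z(0)\le21D$, and $|g(0)|\ge\theta/(168D)\ge\theta/(180D)$.

**Balanced partners.** Let $v$ have the opposite parity to $u$ and level at least $D+1$. At least half of the types of that parity qualify. Both neighbors of $v$ are far, and $Z(v)\ge\frac12\cdot\frac34\cdot\frac12\ge\frac18$. By (1),
$$|g(v)|\le4\theta\gamma=\frac{\theta}{500D}.$$
The critics of $u$ and $v$ therefore differ by more than $\theta/(300D)$.

Counting jumps alone, the probability of type $u$, such a partner $v$, and transcript $M$ is at least
$$\frac1{4D}\cdot\frac{1-\theta}2\cdot\frac14\,P_*(M)\ge\frac{P_*(M)}{64D}.$$
Summing over typical $M$ proves (5).

**Parameters.** Let $\rho=\max\{1,\delta/\varepsilon\}$, so that $\varepsilon k=1/\rho$. Take $D=\lfloor k/10^4\rfloor$, which is at least $2$ for large $k$, and a rational $\theta\in[600\varepsilon D,\,700\varepsilon D]$. Then
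$$2\theta\le\frac1{7\rho},\qquad \frac{\theta}{300D}\ge2\varepsilon,\qquad \frac1{128D}\ge2\delta .$$

Suppose $q(2\theta)^{D-1}\le10^{-6}D^{-2}$. The number of transcripts is bounded in terms of $\ell$, so Lemma 4 applies. By (5), parts (b) and (c) of that lemma, and Markov's inequality, the bounded agents' critics differ by more than $\varepsilon$ with probability at least
$$2\delta-\eta-4\eta/\varepsilon,$$
on average over the scenario. For small $\eta$ this exceeds $\delta$, so agreement fails in some scenario.

It follows that $q>10^{-6}D^{-2}(7\rho)^{D-1}$. Once $k$ exceeds an absolute constant, this is at least $(2\rho)^{D-1}\ge(2\rho)^{ck}$ for a small absolute $c>0$. ∎
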